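# The Cardinality-Repair Inconsistency Degree: A Direct Completeness Proof for the Dependencies $A\to B,\ B\to C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-repair inconsistency degree of a database is the least fraction of its tuples whose deletion restores consistency. Bertossi proved that, in data complexity, computing it belongs to $FP^{NP(\log n)}$ for every fixed set of denial constraints, and is complete for that class for the functional dependencies $A\to B$ and $B\to C$. His lower bound rests on Krentel's completeness theorem for MaxSAT. We give a short proof whose only external ingredient is the NP-completeness of CNF satisfiability. The queries of an oracle machine are copied into one ternary relation. Up to a known offset, the size of a cardinality repair, written in binary, is the sequence of correct oracle answers.

## 1 Introduction

A natural way to say how far a database is from satisfying its integrity constraints is to count the tuples that have to be given up. Dividing this count by the size of the database gives the inconsistency degree studied by Bertossi [1], which extends a measure of Kivinen and Mannila [7]. The main complexity result of [1] (Theorems 1 and 2 there) places its computation in $FP^{NP(\log n)}$ for fixed denial constraints, with completeness already for a particular pair of functional dependencies.

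The proof in [1] stores a formula as a table of clauses, variables and signs. It passes to the conflict graph and its complement, and then invokes Krentel's theorem that MaxSAT is $FP^{NP(\log n)}$-complete [8, Theorem 2.2]. An earlier result for denial constraints, by Lopatenko and Bertossi [9], starts from Krentel's theorem for cliques. For the same pair of dependencies, the related results in [5, 10] give NP- and APX-hardness, which is a different kind of lower bound.

These completeness proofs are short once Krentel's theorem is granted, because that theorem supplies the whole passage from NP to $FP^{NP(\log n)}$. Its standard proof (cf. [11, Section 17.1]) has four stages:

- The oracle machine is replaced by a nondeterministic machine whose output is to be maximized.
- That machine is encoded by a Cook tableau with designated output variables.
- Clause weights are introduced, to enforce the tableau and to read the output.
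- The weights are removed by duplication.

The streamlined treatment of related decision problems by Creignou, Pichler and Woltran [4, Sections 3 and 4] also uses a machine with output, a tableau, and duplicates that act as weights.

In this work we go from the oracle machine to the database in one step, without these stages and without graphs. The theorem is Bertossi's. Our contribution is its proof, which has two parts:

1. For any list of CNF formulas, we write down a table whose repair size, under $A\to B$ and $B\to C$, reveals the position of the last satisfiable formula.
2. We apply this to a list of conjunctions of the machine's own queries, and obtain the theorem for the same schema and dependencies as in [1].

The ingredients have earlier sources. The table of clauses, variables and signs is that of [1], and goes back to Karp's reduction to cliques [6]. Identifying the correct oracle answers by lexicographic maximality is Krentel's idea [8]. Enumerating all answer sequences is familiar from the study of bounded queries [2]. Adding up a monotone chain of NP tests is in the style of Wagner [12], and selector variables are folklore. What shortens the proof is that one family of selectors does two jobs: it expresses "some formula from position $j$ on is satisfiable", and it makes the failure of that statement cost exactly one tuple.

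Section 2 fixes the notation. Section 3 gives the construction and states the results, and Section 4 draws some consequences. The proofs are in the Appendix.

## 2 Background

### 2.1 Databases, repairs and the inconsistency degree

An *instance* $D$ is a finite set of tuples over a relational schema. A *denial constraint* (DC) is a sentence $\neg\exists\bar x\,(P_1(\bar x_1)\wedge\dots\wedge P_k(\bar x_k)\wedge\theta)$, where $k\ge1$ and $\theta$ is a possibly empty conjunction of equalities and inequalities. As in [1], functional dependencies (FDs) count as DCs.

Let $\Sigma$ be a finite set of DCs. A *cardinality repair*, or *C-repair*, of $D$ is a largest subset of $D$ that satisfies $\Sigma$. We denote its size by $\mathit{rs}(D)$. The inconsistency degree, called $\textit{inc-deg}^{c,g_3}$ in [1], is

$$\textit{inc-deg}(D,\Sigma):=\frac{|D|-\mathit{rs}(D)}{|D|},\tag{1}$$

with value $0$ for the empty instance.

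The lower bound uses one predicate $R(A,B,C)$ and the set $\Sigma_0:=\{A\to B,\ B\to C\}$. These FDs make $A$ a key. Hence a set of tuples satisfies $\Sigma_0$ exactly when:

- **(K)** no two of its tuples have the same $A$-value; and
- **(F)** tuples with the same $B$-value have the same $C$-value.

**Example 1.** The instance $\{R(c_1,p,1),R(c_2,p,1),R(c_3,p,0)\}$ satisfies (K), but not (F). Its only C-repair consists of the first two tuples, and its inconsistency degree is $\frac13$. □

### 2.2 Oracle computations and reductions

A function is in $FP^{NP(\log n)}$ if a deterministic polynomial-time machine computes it with $O(\log n)$ adaptive queries to an NP oracle. Every NP language has a polynomial-time many-one reduction to CNF satisfiability [3, 6]. So we may assume that each query is a CNF formula, to be answered "yes" iff it is satisfiable. This is the only cited result that the proofs use.

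Completeness is with respect to *metric reductions*, the notion of [8] on which [1] relies. A function $f$ reduces to $g$ if $f(x)=h(x,g(r(x)))$ for polynomial-time computable functions $r$ and $h$. All results concern *data complexity*: the schema and the constraints are fixed, and the instance is the input.

## 3 Complexity of the Inconsistency Degree

Consider CNF formulas $\varphi_1,\dots,\varphi_N$, with $N\ge1$ and with $m$ clauses in total. Each occurrence of a clause gets its own name $c$. Let $\ell$ be the largest $w$ for which $\varphi_w$ is satisfiable, with $\ell:=0$ if there is none.

Take new constants $\star,s_1,\dots,s_N$, where $s_w$ is the *selector* of $\varphi_w$. For $1\le j\le N$, the *block* $D_j$ consists of the following tuples:

| type | tuple | present for |
|---|---|---|
| (a) | $R(c,p,b)$ | each literal of each clause $c$, with $b=1$ for $p$ and $b=0$ for $\neg p$ |
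| (b) | $R(c,s_w,0)$ | each $w$ with $1\le w\le N$, and each clause $c$ of $\varphi_w$ |
| (c) | $R(\star,s_w,1)$ | each $w$ with $j\le w\le N$ |

Only the last row depends on $j$. The instance $D$ is the disjoint union of the blocks:

$$D:=\{R((j,\alpha),(j,\beta),\gamma)\ :\ 1\le j\le N,\ R(\alpha,\beta,\gamma)\in D_j\}.\tag{2}$$

It can be built from the formulas in polynomial time.

Intuitively, a block can always keep one tuple per clause, namely that of type (b). To keep a tuple for $\star$ as well, it must select a formula and satisfy it. Giving up a clause loses as much as the tuple for $\star$ gains, so the clauses need no weights.

**Lemma 1.** *With respect to $\Sigma_0$, we have $\mathit{rs}(D_j)=m+1$ if $j\le\ell$, and $\mathit{rs}(D_j)=m$ otherwise. Consequently, $\mathit{rs}(D)=Nm+\ell$.* □

**Example 2.** (ex. 1 cont.) Let $\varphi_1=p$ and $\varphi_2=p\wedge\neg p$, with clauses named $c_1,c_2,c_3$ in this order. Then $N=2$, $m=3$ and $\ell=1$. The tuples of type (a) are those of Example 1. Block $D_1$ has eight tuples, and it has the C-repair

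$$\{R(\star,s_1,1),\ R(c_1,p,1),\ R(c_2,s_2,0),\ R(c_3,s_2,0)\}.$$

Block $D_2$ has seven tuples. It can select only the unsatisfiable $\varphi_2$, and its C-repairs have size three. Thus $\mathit{rs}(D)=7=2\cdot3+1$, and $\textit{inc-deg}(D,\Sigma_0)=\frac8{15}$. □

A machine that asks logarithmically many queries has polynomially many possible answer sequences. For each sequence, we list the conjunction of the queries it answers with "yes". The last satisfiable conjunction belongs to the correct computation, and Lemma 1 finds it. This yields Theorems 1 and 2 of [1].

**Theorem 1.** *For every fixed finite set $\Sigma$ of DCs, computing $\textit{inc-deg}(D,\Sigma)$ belongs to $FP^{NP(\log n)}$. For the schema $R(A,B,C)$ and $\Sigma_0=\{A\to B,\ B\to C\}$, it is $FP^{NP(\log n)}$-complete under metric reductions, in data complexity.* □

The same holds for the subset-repair measure $\textit{inc-deg}^{s,g_3}$ of [1]. That measure uses the largest inclusion-maximal consistent subset, and is therefore the same function.

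## 4 Consequences and Discussion

### 4.1 Constraints without inequalities

Written as DCs, the FDs in $\Sigma_0$ contain inequalities. These can be avoided by storing the conflicts in the database, much as graphs are stored in [9].

**Corollary 1.** *For the single DC $\kappa\!:\ \neg\exists x\exists y\,(V(x)\wedge E(x,y)\wedge V(y))$, computing $\textit{inc-deg}(D,\{\kappa\})$ is $FP^{NP(\log n)}$-complete under metric reductions, in data complexity.* □

### 4.2 Relation to MaxSAT

The instance (2) can be read as a list of clauses, with one clause per $A$-value, one variable per $B$-value, and signs in column $C$. By (K) and (F), a consistent subset with $k$ tuples is a choice of non-contradictory literals from $k$ different clauses. So $\mathit{rs}(D)$ is the maximum number of simultaneously satisfiable clauses. Krentel's hardness theorem for MaxSAT, which [1] takes as given, thus follows from the same construction.

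### 4.3 A single insertion

For $N=1$, the tuples of types (a) and (b) form an instance with an evident C-repair, namely the $m$ tuples of type (b). By Lemma 1, inserting $R(\star,s_1,1)$ increases the repair size iff $\varphi_1$ is satisfiable. Under $\Sigma_0$, recomputing the degree after one insertion is therefore NP-hard, even when a C-repair of the old instance is supplied. This contrasts with insertions into a consistent instance, for which the problem is fixed-parameter tractable in the number of insertions [1, Theorem 4].

## Appendix. Proofs

**Proof of Lemma 1.** The $m$ tuples of type (b) satisfy (K) and (F), and $D_j$ has only $m+1$ different $A$-values. So $\mathit{rs}(D_j)$ is $m$ or $m+1$.

Suppose that a consistent $S\subseteq D_j$ has $m+1$ tuples, and hence one for each $A$-value. Its tuple for $\star$ is $R(\star,s_w,1)$, for some $w\ge j$. By (F), $S$ contains no tuple $R(c,s_w,0)$. So each clause $c$ of $\varphi_w$ is represented in $S$ by a tuple $R(c,p,b)$ of type (a). By (F) again, these tuples define a partial assignment $p\mapsto b$. It satisfies $\varphi_w$, and thus $j\le w\le\ell$.

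Conversely, let $j\le\ell$, and fix an assignment satisfying $\varphi_\ell$. Keep $R(\star,s_\ell,1)$, the tuple of one true literal for each clause of $\varphi_\ell$, and the tuple of type (b) for every other clause. These $m+1$ tuples satisfy (K) and (F).

In $D$, tuples from different blocks differ on both $A$ and $B$, so they never conflict. Therefore $\mathit{rs}(D)=\sum_j\mathit{rs}(D_j)=Nm+\ell$. □

**Proof of Theorem 1.** *Membership.* For fixed $\Sigma$, consistency can be checked in polynomial time. So deciding whether $D$ has a consistent subset of size at least $k$ is in NP. Binary search finds $\mathit{rs}(D)$ with $O(\log|D|)$ such queries, and (1) gives the degree.

*Hardness.* Let a machine $M$ compute $f(x)$ in polynomial time with at most $q=d\lceil\log_2(|x|+2)\rceil$ CNF queries, for a fixed integer $d\ge1$. We make $M$ halt whenever it is about to exceed its time bound or its query bound, so that both bounds hold even when it receives wrong answers.

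Put $N:=2^q-1$, which is polynomial in $|x|$. Write each $w\in\{0,\dots,N\}$ as $q$ bits $w_1\cdots w_q$, most significant first. *Run $w$* is the execution of $M$ on $x$ in which the $i$-th query, if asked, is answered "yes" iff $w_i=1$. Let $\varphi_w$ be the conjunction of the queries answered "yes" in run $w$, renamed to have disjoint variables. Then $\varphi_w$ is satisfiable iff every "yes" in run $w$ is correct.

Build the instance $D$ of (2) from $\varphi_1,\dots,\varphi_N$. This takes polynomial time and no oracle. Since $\varphi_0$ is the empty conjunction, the number $\ell$ in Lemma 1 is the largest $w\in\{0,\dots,N\}$ for which $\varphi_w$ is satisfiable.

Every "yes" in run $\ell$ is therefore correct. Suppose that its $i$-th query is satisfiable but is answered "no". For $w:=\ell_1\cdots\ell_{i-1}10\cdots0$, run $w$ asks the same first $i$ queries and gives no later "yes". So every "yes" in run $w$ is correct. Since $w>\ell$, this is a contradiction.

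Hence all answers in run $\ell$ are correct, and this run outputs $f(x)$. By Lemma 1 and (1),

$$\ell=|D|\cdot\bigl(1-\textit{inc-deg}(D,\Sigma_0)\bigr)-Nm .$$

Given $x$ and the degree of $D$, we can thus compute $\ell$ and execute run $\ell$, obtaining $f(x)$ in polynomial time. This is a metric reduction. □

**Proof of Corollary 1.** Membership is part of Theorem 1. Given an instance $D$ for $R$, let $D'$ contain $V(t)$ for each $t\in D$, and $E(t,t')$ for each pair $t,t'\in D$ that violates $\Sigma_0$.

In a set of deletions that makes $D'$ satisfy $\kappa$, any $E(t,t')$ can be replaced by $V(t)$. So some minimum set of deletions contains only $V$-tuples. Deleting $\{V(t):t\in X\}$ enforces $\kappa$ iff $X$ meets every violating pair, that is, iff $D\smallsetminus X$ satisfies $\Sigma_0$. Hence

$$|D|\cdot\textit{inc-deg}(D,\Sigma_0)=|D'|\cdot\textit{inc-deg}(D',\{\kappa\}),$$

and hardness follows from Theorem 1. □
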